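# Selfish Agents with Smooth Strongly Convex Objectives Trade a Bounded Volume under Every Pairwise Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total volume of resources moved by the pairwise coordinate descent method of Yu and Wang is analyzed. For twice continuously differentiable, strongly convex objectives with Lipschitz gradients, it is at most a constant times the initial distance to the Pareto set. The constant is uniform over all schedules and over bounded sets of initial allocations, so every run converges to a single allocation. The constant can be exponentially large in the number of agents. For smooth objectives that are only convex, a schedule is constructed under which the allocation does not converge.

## 1. Introduction and Motivation

In resource allocation with selfish agents, a reallocation is acceptable only if it harms nobody. Yu and Wang [1] proposed a randomized coordinate descent (RCD) method for this setting. At each iteration, two agents exchange a bundle that benefits both, so every iterate can be implemented immediately. Their analysis concerns objective values, and their simulations suggest that the allocation settles at a random Pareto point.

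This work is motivated by a cost of implementing every iterate: each exchange is an actual transfer, for instance of bandwidth quota. *How much is transferred in total, compared with a planner who moves directly to the nearest Pareto optimal allocation?* There are three difficulties.

(1) Descent estimates bound the sum of the squared transfers. This leaves open whether resources circulate forever.

(2) Availability may dictate the order of the meetings, so the pairs need not be independent or recur at any given frequency.

(3) An agent may approach its own minimizer, that is, become nearly *satiated*. Its gradient direction can then swing between those of its partners indefinitely while it carries resources between them.

The goal of this paper is to answer the question with no restriction on the schedule or on satiation. For strongly convex $C^2$ objectives with Lipschitz gradients, and initial allocations in a bounded set, the total volume is within a constant factor of the distance to the Pareto set (Theorem 2). For quadratic objectives, the factor depends only on the numbers of agents and resources and on the condition number. Convexity alone does not ensure convergence (Theorem 3), and with $M$ agents the factor cannot in general be smaller than $2^{M-2}$ (Theorem 4).

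Bilateral trading processes were studied by Feldman [2]. Cassese and Pin [3] study the same exchange direction in continuous time, with fixed meeting rates and strictly increasing utilities, which excludes (2) and (3). The finite-length theory of descent methods [4] requires steps to control the full gradient, which arbitrary schedules do not provide.

The closest results allowing arbitrary schedules concern linear iterations. Vladimirov, Elsner, and Beyn [5] treat bounded variation for a fixed finite family of matrices, and Güntürk and Thao [6] prove it for relaxed projections onto fixed subspaces. Their bounds depend on the family. Results for time-varying averaging [7, 8] use the fact that agents move to convex combinations of their positions, which fails when Hessians differ. Our linear estimate (Theorem 1) permits changing matrix weights and is uniform in the ratios of the agents' weights. This uniformity is what handles satiation.

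Section 2 formulates the problem, and Section 3 develops a decomposition method. Section 4 treats the linear, strongly convex, and convex cases. Section 5 gives the lower bound, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and the constant $C$ may change from line to line.

## 2. Problem Formulation

Agent $m\in\{1,\dots,M\}$ holds $x_m\in\mathbb R^k$ and minimizes $f_m(x_m)$. The feasible set is $\mathscr C=\{X=(x_m):\sum_m x_m=0\}$. Except in Section 4.3, we assume the following.

*Assumption 1.* Each $f_m$ is $C^2$, and $\sigma I\preceq\nabla^2f_m\preceq LI$ with $\sigma>0$.

Write $g_m=\nabla f_m(x_m)$. At iteration $n$, a pair $\{i,j\}$ and a damping factor $t_n\in[0,1]$ are selected. Let $w=\lambda g_i-(1-\lambda)g_j$ be the point of least norm on the segment $[g_i,-g_j]$. The update is

$$d^n=-t_nw/L,\qquad x_i^+=x_i+d^n,\qquad x_j^+=x_j-d^n. \tag{1}$$

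A *schedule* is any sequence of pairs and damping factors. The RCD method [1, Lemma 1] uses independent random pairs and $t_n=1$. Dividing all objectives by $L$ does not change the iterates, so we take $L=1$.

With $\mathscr P$ denoting the set of Pareto optimal allocations, define

$$\mathrm{Vol}=\sum_n\|d^n\|,\qquad \Delta(X)=\frac12\inf_{X^*\in\mathscr P}\sum_m\|x_m-x_m^*\|.$$

Any sequence of pairwise transfers leading from $X$ to $\mathscr P$ has volume at least $\Delta(X)$.

An agent with $g_m=0$ is *satiated* and never trades again. For the others, put $y_m=g_m/\|g_m\|$. We write $d_m$ for the change in the holding of agent $m$ during a step.

**Lemma 1.** *For a step between unsatiated agents, let $v=\|d\|$, $\theta=\|y_i-y_j\|$, and $\rho=\min\{\|g_i\|,\|g_j\|\}$. Both objectives decrease by at least $v\|w\|/2$, and*

$$\rho\theta/2\le\|w\|\le\rho\theta,\qquad 0\le-\langle y_m,d_m\rangle\le v\theta\quad(m=i,j). \tag{2}$$

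*Furthermore, $X\in\mathscr C$ is Pareto optimal if and only if all its gradients are nonnegative multiples of one unit vector.*

*Proof.* Minimality gives $\langle g_i,w\rangle\ge\|w\|^2$ and $\langle-g_j,w\rangle\ge\|w\|^2$. Together with smoothness, this yields the decrease. It also shows that the two numbers $-\langle y_m,d_m\rangle$ are nonnegative. Their sum is at most $v\theta$.

The segment contains $(\|g_i\|^{-1}+\|g_j\|^{-1})^{-1}(y_i-y_j)$. If $\theta>0$, both endpoints have inner product at least $\rho\theta/2$ with $(y_i-y_j)/\theta$. This proves (2), and hence the necessity of the Pareto condition.

Conversely, suppose all gradients are nonnegative multiples of a unit vector $o$, and $X'\in\mathscr C$ harms nobody. By strong convexity, satiated agents do not move, and every agent that moves has $\langle o,x_m'-x_m\rangle<0$. Feasibility forces $X'=X$. □

## 3. A Decomposition Method

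We regard gradient directions as positions of particles, with nearly satiated agents having small mass. This section divides the particles into small cells that interact only weakly.

A *particle system with constant $K$* runs for finitely many steps. Particle $m\in\{1,\dots,M\}$ has position $y_m^n\in\mathbb R^k$ and mass $r_m^n>0$, and masses are nonincreasing in $n$. An additional index $0$, the *ground*, always has position $0$.

Step $n$ specifies distinct indices $i,j$, a vector $d^n$ of norm $v_n$, and a number $q_n\ge v_n\|y_i^n-y_j^n\|$. Set $d_i^n=d^n$, $d_j^n=-d^n$, and $d_m^n=0$ otherwise. For $m\ge1$ we require two conditions.

**(P1)** $r_m^n\|y_m^{n+1}-y_m^n\|\le Kv_n$ and $r_m^n\|y_m^{n+1}-y_m^n\|^2\le Kq_n$.

**(P2)** If $u$ is $0$ or a position occupied at some time, there are numbers $\phi_m^n(u)$ with

$$K^{-1}r_m^n\|y_m^n-u\|^2\le\phi_m^n(u)\le Kr_m^n\|y_m^n-u\|^2,$$

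$$\phi_m^{n+1}(u)-\phi_m^n(u)\le\langle y_m^n-u,d_m^n\rangle+Kq_n. \tag{3}$$

Inequality (3) is not required when $y_m^n=0\ne u$.

Let $V$ and $Q$ be the sums of $v_n$ and $q_n$ over the time interval under consideration. The *$a$-record* $\tilde y_m^n$ starts at the initial position of particle $m$. It is reset to $y_m^n$ whenever that position is at distance at least $a$ from the previous record. Thus $\|\tilde y_m^n-y_m^n\|<a$.

The next lemma is in the spirit of the estimates for products of projections in [9].

**Lemma 2.** *For every $\eta>0$ there is $C=C(\eta,M,K)$ with the following property. If a particle has displacement of length $\beta$ over an interval and mass $r$ at its end, then*

$$r\beta^2\le\eta\beta V+CQ. \tag{4}$$

*Proof.* We use induction, for all $\eta$ simultaneously, on the number of particles whose mass is less than $r$ at the end of the interval. Rescale positions and masses so that $r=\beta=1$. It suffices to assume $V\le1/\eta$ and bound $Q$ below by a positive constant.

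Call a particle *heavy* while its mass is at least $1$, and *light* otherwise. The interval splits into at most $2M$ pieces, each of which is a single step or has a constant heavy set. On one piece the given particle moves at least $1/(2M)$. If that piece is a single step, (P1) finishes the proof. Otherwise, restrict to it and call its first time $0$. The induction hypothesis applies to every light particle on every subinterval. In the base case there are no light particles.

*Choice of scale.* Let $b_0=1/(2M)$ and $b_{p+1}=\varepsilon b_p^2$, where $\varepsilon\le1/24$ is chosen below. For some $p\le M^2$, no distance between the points $0,y_1^0,\dots,y_M^0$ lies in $(6b_{p+1},6b_p]$. Put $b=b_p$ and $a=6\varepsilon b^2\le b/4$.

Let $T$ be the first time at which some heavy particle $z$ is at distance at least $b$ from its initial position. Set $u=0$ if $\|y_z^0\|\le a$, and $u=y_z^0$ otherwise. Every initial position is within $a$ of $u$ or farther than $6b$ from it. Also, either $u=0$ or $\|u\|>6b$.

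Let $\chi(y)=\min\{1,\max\{0,3-\|y-u\|/b\}\}$. For heavy particles and the ground, put $\chi_m^n=\chi(y_m^0)\in\{0,1\}$. For light particles, put $\chi_m^n=\chi(\tilde y_m^n)$, using $a$-records. For $n<T$,

$$|\chi_m^n-\chi(y_m^n)|\le a/b,\qquad \chi_m^n>0\ \Longrightarrow\ \|y_m^n-u\|\le4b.$$

In particular, (3) applies whenever $\chi_m^n>0$. Define

$$W_m=\sum_{n<T}\chi_m^n\langle y_m^n-u,d_m^n\rangle,$$

and note that $W_0=0$.

*Upper bound.* Name the indices of a step so that $\chi_i\ge\chi_j$. The step contributes

$$(\chi_i-\chi_j)\langle y_i-u,d_i\rangle+\chi_j\langle y_i-y_j,d_i\rangle\le5q_n+8av_n$$

to $\sum_mW_m$. Therefore

$$\sum_mW_m\le5Q+8aV. \tag{5}$$

*Light particles.* Write $\phi_m^n=\phi_m^n(u)$. Summation by parts in (3) gives

$$W_m\ge-Ka^2-KQ-\sum_{0<n<T}(\chi_m^n-\chi_m^{n-1})_+\,\phi_m^n.$$

A record change of length $\beta'\ge a$ at time $n$ contributes at most $9Kb\,r_m^n\beta'$ to the last sum. Apply the induction hypothesis between successive records, with parameter $b_{M^2+1}\le a$. It gives $\sum r_m^n\beta'\le aV+C'Q/a$, and hence

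$$W_m\ge-Ka^2-9KaV-C''Q. \tag{6}$$

*Heavy particles.* Only those with $\chi_m=1$ matter. If such a particle remains at distance less than $2a$ from $u$ through time $T$, then $W_m\ge-2aV$. Otherwise, let $n'\le T$ be the first time its distance is at least $2a$. By (P1), $r_m^{n'}a\le KV$, and consequently $\phi_m^{n'}\le8K^2aV+2K^2Q$. Applying (3) from time $n'$ onward gives

$$W_m\ge\phi_m^T-(2+8K^2)aV-(K+2K^2)Q. \tag{7}$$

This second case includes $z$, for which $\phi_z^T\ge b^2/(4K)$.

Combining (5)–(7), we obtain

$$b^2/(4K)\le C_1(a^2+aV)+C_2Q,$$

where $C_1$ depends only on $M$ and $K$. Since $a=6\varepsilon b^2$ and $V\le1/\eta$, we can choose $\varepsilon=\varepsilon(\eta,M,K)$ so that the first term is at most $b^2/(8K)$. As $b\ge b_{M^2}$, the required lower bound on $Q$ follows. □

**Lemma 3.** *For every $\eta>0$ there is $C_\eta=C(\eta,M,k,K)$ with the following property. Given $\delta>0$ and $o\in\mathbb R^k$, the particles and the ground can be assigned labels $c_m^n\in\mathbb R^k$ such that $\|c_m^n-y_m^n\|\le\delta$, the label is $o$ whenever $\|y_m^n-o\|\le\delta/C_\eta$, and*

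$$B:=\sum_{n:\ c_i^n\ne c_j^n}v_n+\delta\sum_{m\ge1}\ \sum_{n:\ c_m^n\ne c_m^{n-1}}r_m^n\ \le\ \eta V+C_\eta Q/\delta. \tag{8}$$

*Proof.* We use the standard randomly shifted grid. Put $b=\eta'\delta$, where $\eta'\le1/6$, and take $b$-records. Let $\pi$ move each point a distance $2b$ toward $o$, stopping if it reaches $o$. This map is $1$-Lipschitz.

Choose a uniformly shifted grid of cubes of diameter $\delta/2$. Represent the cube containing $o$ by $o$, and every other cube by its center. Let $c_m^n$ represent the cube containing $\pi(\tilde y_m^n)$. Then $\|c_m^n-y_m^n\|\le\delta$, and positions within $b$ of $o$ receive the label $o$.

The grid separates two points at distance $\beta$ with probability at most $2k\beta/\delta$. Hence the first term of $B$ has expectation at most $2k(Q+2bV)/\delta$. By Lemma 2 applied between successive records, the second has expectation at most $2kM(\eta'V+CQ/b)$. Take $\eta'$ small and choose a grid for which $B$ does not exceed its expectation. □

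The particles sharing a label form a *cell*. Thus $B$ accounts for transfers between cells and for particles changing cells.

## 4. Volume Analysis

### 4.1. Volume Analysis: Linear Case

In a *grounded process*, agent $m$ has a position $y_m$, a nonincreasing mass $r_m>0$, and a symmetric matrix $A_m$ with $K^{-1}r_mI\preceq A_m\preceq Kr_mI$. Agents are active or inactive. An inactive agent is at $0$, and an agent's mass and matrix may change only while it is inactive. The ground has $y_0=0$ and $A_0^{-1}=0$. Finitely many of the following operations are performed.

(i) An *exchange* between an active agent $i$ and another active agent or the ground $j$. For a coefficient $\alpha\ge0$ with $\alpha(A_i^{-1}+A_j^{-1})\preceq\frac32I$, set

$$d=\alpha(y_j-y_i),\qquad y_i^+=y_i+A_i^{-1}d,\qquad y_j^+=y_j-A_j^{-1}d.$$

(ii) A *removal*, which sends an agent to $0$ and deactivates it, or an *insertion*, which activates an agent at $0$.

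(iii) A *push* of size $\|p\|$, which adds $A_m^{-1}p$ to the position of an active agent.

Let $U$ be the sum of $\|d\|$ over the exchanges, and let $P$ be the total size of the pushes. Nonzero initial positions count as pushes.

**Theorem 1.** *There is $C_*=C_*(M,k,K)$ such that every grounded process satisfies $U\le C_*P$.*

*Proof.* We also need *anchored processes*. These have no exchanges with the ground. One agent, the anchor, is always active and is at least as heavy as every active agent. Agents are inserted at the anchor's current position, and the total mass of all insertions is at most the anchor's mass.

Let $\mathrm G(s)$ and $\mathrm A(s)$ denote the bound $U\le CP$ for grounded and anchored processes, respectively, with at most $s$ agents active at a time. The statement $\mathrm G(0)$ is trivial. We assume $\mathrm G(s-1)$ and prove first $\mathrm A(s)$, then $\mathrm G(s)$. Once the operations and their coefficients are fixed, positions depend linearly on the pushes. It therefore suffices to bound the response to one push.

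*Step 1: an energy estimate.* Put $E=\frac12\sum_m\langle y_m,A_my_m\rangle$. Consider a process with at most $s$ active agents, active masses at most $1$, initial energy $E_0$, and no later pushes. We claim that

$$U\le C\sqrt{E_0} \tag{9}$$

if the process is anchored with anchor mass $1$. We claim the same for a grounded process, provided $\mathrm A(s)$ holds.

In the grounded case, let $\bar E=E$. In the anchored case, let $\bar E$ be the minimum of $E$ over common translations of the active positions. Such translations do not affect the exchanges. If $\bar E=0$, all later exchanges vanish. Otherwise, translate and rescale so that initially $E=\bar E=1$. It suffices to prove $U\le C$ up to the first time that $\bar E\le1/4$, since (9) then follows by summing a geometric series.

The process is a particle system whose constant depends only on $K$. Treat a removal as a step with the ground and $d=-A_iy_i$. Treat an anchored insertion as such a step with $d=A_iy_{\rm anchor}$. Other insertions and changes of parameters have $d=0$. Conditions (P1) and (P2) hold with

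$$\phi_m(u)=\tfrac12\langle y_m-u,A_m(y_m-u)\rangle,\qquad q=\|d\|\,\|y_i-y_j\|+\langle d,(A_i^{-1}+A_j^{-1})d\rangle.$$

The exception in (P2) covers changes of $A_m$.

An exchange or removal decreases $E$ by at least $q/C$. An anchored insertion of mass $r$ increases $E$ by $q/2\le K^2rE$. Hence $E\le e^{K^2}$ throughout, and $Q\le C$. The initial values $\|A_my_m\|$ and the insertion volumes have bounded sum. A removed vector $A_my_m$ is the sum of what the agent started with and what it received. Therefore $V\le3U+C$.

Apply Lemma 3 with $o=0$ and a fixed $\delta$ satisfying $MK\delta^2<1/2$. For each label $c$, the active agents with that label form a process in the coordinates $y_m-c$. Exchanges between cells become pushes. After each step except the last, first remove all departing members together, then insert the arriving ones. All members are within $\delta$ of the origin after these removals and after each insertion. The total entering mass is at most $M+1+B/\delta$, counting initial members but omitting the original grounded insertions. The latter enter cell $0$ at its origin and need no push.

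In the anchored case, no cell contains all active agents, because $\bar E>1/4$. In the grounded case, the same is true of cell $0$. We can apply $\mathrm G(s-1)$ to these cells, representing an entry of mass $r$ by an insertion and a push of size at most $K\delta r$. Their exchanges have total volume at most $C(1+B)$.

It remains to treat cells $c\ne0$ in the grounded case. They have no internal exchanges with the ground. Divide the history of such a cell into blocks. At the start of a block, choose a heaviest member as anchor. End the block when the anchor leaves, or when an entry makes the mass entered during the block exceed the anchor's mass. In the second case, the entrant is an initial member of the next block.

Within a block, an entry of mass $r$ is an insertion at the anchor followed by a push of size at most $2K\delta r$. By $\mathrm A(s)$, the block has exchange volume at most $C(\delta r_{\rm anchor}+P')$, where $P'$ counts pushes from other cells. If an entry ends the block, charge the anchor's mass to the entries during the block, including that one. Otherwise, charge it to the anchor's own entry. Each entry is charged at most twice, so these cells also contribute at most $C(1+B)$.

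Adding the exchanges between cells gives

$$U\le C(1+B)\le C\bigl(1+\eta(3U+C)+C_\eta Q/\delta\bigr).$$

A sufficiently small $\eta$ gives $U\le C$ and proves (9).

*Step 2: proof of $\mathrm A(s)$.* Normalize the anchor's mass to $1$. A push $p$ on the anchor creates energy at most $K\|p\|^2/2$, so (9) bounds its response.

For a push $p$ on another agent, first replace the anchor by the ground. By $\mathrm G(s-1)$, the resulting trajectory has exchange volume at most $C\|p\|$. It is also an anchored trajectory with extra pushes that hold the anchor at $0$, and these have total size at most $C\|p\|$. Subtracting their responses proves $\mathrm A(s)$.

*Step 3: proof of $\mathrm G(s)$.* Consider a push $p$ on an agent of mass $r$. Its *level* is the number of agents of larger mass at that time. Modify the subsequent process by keeping agents inactive while their mass exceeds $r$ and letting the ground take their place in exchanges. Rescaling (9) bounds the exchange volume by $C\sqrt{rE_0}\le C\|p\|$.

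This trajectory solves the original process with extra pushes, of total size at most $C\|p\|$, on agents of mass greater than $r$. Since masses never increase, these pushes have strictly smaller level. Induction over the at most $M$ levels proves $\mathrm G(s)$. □

### 4.2. Volume Analysis: Strongly Convex Case

**Theorem 2.** *Under Assumption 1, for every bounded set $\mathscr B\subset\mathscr C$ there is a constant $C$ such that*

$$\mathrm{Vol}\le C\,\Delta(X^0) \tag{10}$$

*for every $X^0\in\mathscr B$ and every schedule. If the objectives are quadratic, $C$ depends only on $M$, $k$, and $L/\sigma$.*

*Proof.* Take $X^*\in\mathscr P$, with common gradient direction $o$ as in Lemma 1, and put

$$S(X)=\sum_m\bigl\|g_m-\|g_m\|o\bigr\|.$$

The $m$th summand is $2$-Lipschitz in $x_m$ and vanishes at $x_m^*$. It therefore suffices to prove $V\le CS$ for every finite run, where $V$ is its volume, $S=S(X^0)$, and $C$ is independent of $o$.

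By (2), a single step has $v\le S(X)$, and it increases $S(X)$ by at most $4v$. At most $M$ steps create a satiated agent. Splitting at these steps changes only the constant. We may thus discard satiated agents and assume that no others become satiated.

*Step 1: the particle system.* Use the positions $y_m=g_m/\|g_m\|$, the masses $r_m=\sqrt{2(f_m(x_m)-\min f_m)}$, and $q=v\theta$. Then $\sqrt\sigma\,r_m\le\|g_m\|\le r_m$. Condition (P1) follows from $\|y_m^+-y_m\|\le2v/\|g_m\|$ and $v\le\rho\theta$.

For a unit vector $u$, define

$$\phi_m(u)=\max\{\langle u,x-x_m\rangle:f_m(x)\le f_m(x_m)\}.$$

The sublevel set contains the ball with center $x_m-g_m$ and radius $\|g_m\|$. It is contained in the ball with center $x_m-g_m/\sigma$ and radius $\|g_m\|/\sigma$. Hence

$$\tfrac12\|g_m\|\|y_m-u\|^2\le\phi_m(u)\le\tfrac1{2\sigma}\|g_m\|\|y_m-u\|^2. \tag{11}$$

As a function of $x_m$, the mass is $1$-Lipschitz. The old sublevel set therefore contains the $(r_m-r_m^+)$-neighborhood of the new one, and

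$$\phi_m^+(u)-\phi_m(u)\le-\langle u,d_m\rangle-(r_m-r_m^+). \tag{12}$$

Together with (2), this proves (P2) for unit vectors. For $u=0$, take $\phi_m(0)=r_m$.

Sum (12) over agents and steps with $u=o$. By (11), the total mass lost is at most $S/\sigma$. By Lemma 1, the partner with the smaller gradient loses mass at least $\sqrt\sigma\,v\theta/4$ in each step. Thus $Q\le CS$.

*Step 2: freezing the coefficients.* Apply Lemma 3 with the point $o$ and small $\delta,\eta$ to be chosen. Divide each agent's history into *stays*. A new stay begins when its label changes or its mass falls to at most $1-\delta$ times the mass at the start of the current stay. In this step, implied constants depend only on $\sigma$.

Let $x,g,y,r$ refer to the start of a stay, and $x',g',y'$ to a later time in it. Strong convexity at $x$ and convexity at $x'$ give

$$\frac{\sigma\|x'-x\|^2}{2\|g\|}\le\langle y'-y,x'-x\rangle+\frac{f_m(x)-f_m(x')}{\|g'\|}\le2\delta\|x'-x\|+O(\delta r).$$

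Hence $\|x'-x\|=O(\sqrt\delta\,r)$. A step within a cell has $v\le2\delta r$, so this estimate also covers its endpoint, even if the stay ends there.

All holdings remain in fixed compact sublevel sets determined by $\mathscr B$. On these sets, the Hessians vary over the above distances by at most some $\omega(\delta)$, with $\omega(\delta)\to0$ as $\delta\to0$. For quadratics, $\omega=0$.

Fix a label $c$. Let $e=c/\|c\|$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. For members of this cell, put

$$\gamma_m=\langle e,g_m\rangle,\qquad \zeta_m=g_m/\gamma_m-e\in e^\perp.$$

Then $\|\zeta_m\|=O(\|y_m-e\|)=O(\delta)$. Throughout a stay, freeze the mass and the operator

$$A_m=\gamma_m\bigl(\Pi\,\nabla^2f_m(x_m)|_{e^\perp}\bigr)^{-1}$$

at their initial values. These satisfy the requirements of Section 4.1 with $K$ depending only on $\sigma$.

Consider a step within the cell. Since $\langle g_i,g_j\rangle>0$, the vector $w$ is the projection of any point of $[g_i,-g_j]$ onto $(g_i+g_j)^\perp$. One such point is $\mu(\zeta_i-\zeta_j)$, where $\mu=(\gamma_i^{-1}+\gamma_j^{-1})^{-1}$. The direction of $g_i+g_j$ is within $O(\delta)$ of $e$, so

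$$d=\hat d+O(\delta v),\qquad \hat d=t_n\mu(\zeta_j-\zeta_i),\qquad v\le\|\hat d\|. \tag{13}$$

Moreover, $t_n\mu(A_i^{-1}+A_j^{-1})\preceq(1+O(\sqrt\delta))I\preceq\frac32I$ for small $\delta$. If $\bar H_m$ is the average Hessian along the step, then

$$\zeta_m^+-\zeta_m=\frac{\Pi\bar H_md_m-\zeta_m\langle e,\bar H_md_m\rangle}{\gamma_m^+}. \tag{14}$$

By (13) and (14), the step is a linear exchange with transfer $\hat d$, followed by pushes of size $O(\sqrt\delta+\omega(\delta))v$.

A step between cells either ends the agent's stay or, by (14), acts as a push of size $O(v)$. The end of a stay is a removal. The start of a stay is an insertion followed by a push of size $O(r_m\|y_m-e\|)$. Thus each cell is a grounded process in $e^\perp$.

*Step 3: summing the pushes.* At time $0$, an agent either has label $o$ or satisfies $\|y_m-o\|>\delta/C_\eta$. The initial pushes therefore total at most $C(1+C_\eta)S$. Stays started by label changes, together with steps between cells, contribute at most $CB$. A stay started by mass loss contributes at most $C$ times the mass lost in the preceding stay. These contributions total at most $CS$.

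Apply Theorem 1 to every cell and add the steps between cells. Using (8) and $Q\le CS$, we obtain

$$V\le C_3\bigl(\sqrt\delta+\omega(\delta)+\eta\bigr)V+C_4S.$$

Here $C_3$ depends only on $M,k,\sigma$, while $C_4$ also depends on $\delta$ and $\eta$. Choose $\delta$ and $\eta$ so that the coefficient of $V$ on the right is at most $1/2$. For quadratics, this choice depends only on $M,k,\sigma$. □

**Corollary 1.** *Under Assumption 1, every run converges to an allocation $X^\infty$. Join two agents if the damping factors of their meetings have infinite sum. If the agents unsatiated at $X^\infty$ induce a connected or empty graph, then $X^\infty\in\mathscr P$. In particular, RCD on a complete network converges almost surely to a single Pareto optimal allocation.*

*Proof.* Finite volume implies convergence. For a joined pair, continuity of $w$ and finiteness of $\sum t_n\|w\|$ force $w=0$ at the limit. Now apply Lemma 1. □

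*Remark 1.* Connectivity of the original network is insufficient for Pareto optimality. A central coordinator that starts at its own minimizer blocks every trade, even when the other gradients are not aligned. The gap estimates of [1, Theorems 2 and 3] therefore need an additional hypothesis, and we have not used them.

### 4.3. Volume Analysis: Convex Case

The next example adapts the idea of Bolte and Pauwels [10] that coordinate descent can circle a set of minimizers.

**Theorem 3.** *For $M=k=3$, there are convex $C^\infty$ objectives with $1$-Lipschitz, nowhere vanishing gradients, an initial allocation, and a schedule with $t_n=1$ for which the iterates do not converge. The feasible allocations that harm nobody form a bounded set, and the schedule uses each of $\{1,2\}$ and $\{1,3\}$ infinitely often.*

*Proof.* Let $e_n\in\mathbb R^2$ be the unit vector at angle $n\pi/2$. Put $h_n=1+2^{-n}$, $\tau_n=2^{-n}/16$, and $\gamma_n=\tau_n/100$. For $n\ge2$, define

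$$T_n=\{\xi:\ |\langle\xi,e_{n-1}\rangle-h_n|\le\tau_n,\ \ |\langle\xi,e_n\rangle|\le h_{n-1}+\tau_{n-1}\},$$

$$\ell_n(\xi)=\langle\xi,e_{n-1}\rangle-h_n+\tau_n(4-\langle\xi,e_n\rangle).$$

On $T_n$ we have $\ell_n\ge\tau_n$, while for $m\le n-2$,

$$\ell_m\le h_{m+1}+\tau_{m+1}-h_m+6\tau_m<0.$$

Both $\ell_n$ and $\ell_{n-1}$ decrease strictly along $e_n$.

Choose a smooth convex function $\psi$ that vanishes on $(-\infty,0]$, is strictly increasing on $[0,\infty)$, and has bounded derivatives of every positive order. Let $\Psi=\sum_{n\ge2}\varepsilon_n\psi(\ell_n)$. If the numbers $\varepsilon_n>0$ decrease fast enough, then $\Psi$ is $C^\infty$, convex, and coercive, its gradient is $1$-Lipschitz, and

$$\langle\nabla\Psi,e_n\rangle<0,\qquad\|\nabla\Psi\|\le\gamma_n\quad\text{on }T_n. \tag{15}$$

For a bundle $(a,b,z)$, set

$$f_1=\Psi(a,b)+z,\qquad f_2=b^2/2+z,\qquad f_3=a^2/2+z.$$

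Start from the holdings $(1,h_2,0)$, $(-1,0,0)$, and $(0,-h_2,0)$. On $\mathscr C$, the $z$ terms cancel in the sum of the objectives. If nobody is harmed, coercivity and feasibility therefore bound all the $a$ and $b$ coordinates. The $z$ coordinates are bounded above and sum to zero, so they are bounded too.

Let $\xi$ denote the first two coordinates of agent 1. In stage $n\ge2$, agent 1 trades with agent 2 if $n$ is even and with agent 3 if $n$ is odd, until $\langle\xi,e_n\rangle\ge h_{n+1}$. Let $\beta$ be the partner's holding along $e_{n-1}$. We show by induction that stage $n$ starts with

$$\xi\in T_n,\quad\langle\xi,e_n\rangle<0,\quad|\langle\xi,e_{n-1}\rangle-h_n|\le2\gamma_n,\quad|\beta|\le12\gamma_n. \tag{16}$$

This holds for $n=2$, and each partner first enters with $\beta=0$.

While $\xi\in T_n$ and $|\beta|\le12\gamma_n$, both gradients are within $0.01$ of $(0,0,1)$, so $\lambda\in[1/3,2/3]$. A step increases $\langle\xi,e_n\rangle$ by $-\lambda\langle\nabla\Psi,e_n\rangle$. By (15), this is at most $\gamma_n$ and has a positive lower bound on $T_n$. Also,

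$$\beta^+=\lambda(\beta+\langle\nabla\Psi,e_{n-1}\rangle),\qquad|\beta^+|\le\tfrac23(|\beta|+\gamma_n).$$

Thus $|\beta|\le12\gamma_n$ persists. Since $\langle\xi,e_{n-1}\rangle+\beta$ is conserved, $\langle\xi,e_{n-1}\rangle$ stays within $26\gamma_n<\tau_n$ of $h_n$. The stage therefore remains in $T_n$ and terminates.

It takes at least $1/\gamma_n$ steps, so at its end $|\beta|\le3\gamma_n=12\gamma_{n+2}$, as required for that partner's next stage. The overshoot of $h_{n+1}$ is at most $\gamma_n=2\gamma_{n+1}$. Since $e_{n+1}=-e_{n-1}$, the other conditions in (16) hold for stage $n+1$. Hence all four vertices of $[-1,1]^2$ are limit points of $\xi$. □

## 5. A Worst-Case Example

**Theorem 4.** *Let $M\ge2$ and $0<\Gamma<2^{M-2}$. There are quadratic objectives on $\mathbb R^2$ with identity Hessians, an initial allocation, and a finite schedule with $t_n=1$ such that $\mathrm{Vol}>\Gamma\Delta(X^0)$.*

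*Proof.* Take $f_m(a,z)=(a^2+z^2)/2+\rho_mz$, where $\rho_m>0$ and $\rho_1=\rho_2=1$. The zero allocation is Pareto optimal. Start with $x_1=-x_2=(\varepsilon,0)$ and all other holdings zero, so that $\Delta(X^0)\le\varepsilon$.

Fix the numbers $\rho_m$ and a finite schedule, and let $\varepsilon\to0$. By the linearization (13), the values $s_m=a_m/(\varepsilon\rho_m)$ converge to a scalar process started at $(1,-1,0,\dots,0)$. In this process, a meeting replaces two values by their $\rho$-weighted mean and has volume $\rho_i|s_i^+-s_i|$. The total volume is the limit of $\mathrm{Vol}/\varepsilon$. For $M=2$, one meeting has volume $1$.

Given a scalar example, add an agent $z$ with small weight $\mu$ and initial value $0$. Replace each meeting $\{i,j\}$ by a long alternation of $\{i,z\}$ and $\{z,j\}$. These are orthogonal projections in the weighted norm, so the three values converge to their weighted mean. All values stay in $[-1,1]$. For small $\mu$ and long enough alternations, the old agents therefore follow their original trajectory as closely as desired.

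Each new meeting changes only one of $i$ and $j$. The volume of an alternation is thus at least the sum of the absolute net changes in $\rho_is_i$ and $\rho_js_j$. This sum approaches twice the volume of the replaced meeting. Induction gives volume greater than $\Gamma$, and a small $\varepsilon$ completes the proof. □

On a complete network, each such finite schedule has positive probability under RCD.

## 6. Discussion and Concluding Remarks

Under Assumption 1, no order of meetings can keep resources circulating, even when agents approach satiation. On bounded sets of initial allocations, the total transfer is bounded by a multiple of the distance to the Pareto set. Nearly satiated intermediaries can nevertheless be expensive, since each one can almost double the volume.

We have not tracked the constant in Theorem 2, and its optimal growth in $M$ remains open. The proof uses continuity of the Hessians when freezing coefficients, and we do not know whether strong convexity and Lipschitz gradients alone suffice. Finally, the schedule in Theorem 3 is chosen adversarially, so that theorem does not decide whether the iterates converge almost surely for convex objectives under independent sampling.

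## References

[1] D. Yu and T. Wang, "A distributed algorithm for large-scale linearly coupled resource allocation problems with selfish agents," *Scientific Programming*, vol. 2021, Article ID 9939805, 2021.

[2] A. M. Feldman, "Bilateral trading processes, pairwise optimality, and Pareto optimality," *Review of Economic Studies*, vol. 40, 1973.

[3] D. Cassese and P. Pin, "Decentralized pure exchange processes on networks," *Social Choice and Welfare*, vol. 64, pp. 427–463, 2025.

[4] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, 2013.

[5] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra and its Applications*, vol. 312, 2000.

[6] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," preprint, 2019.

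[7] B. Chazelle, "The total s-energy of a multiagent system," *SIAM Journal on Control and Optimization*, vol. 49, 2011.

[8] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[9] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *Journal of Mathematical Analysis and Applications*, vol. 350, 2009.

[10] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, 2022.
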